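\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}_L}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\riskinv}{\mathsf{R}_{\mathrm{INV}}}
\newcommand{\risklinv}{\mathsf{R}_{\mathrm{INV}}^{\ddagger}}
\newcommand{\M}{\mathsf{M}_n}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathrm{id}}

\title{Local Minimax Analysis in Planar Invertible Regression:\\
Four Rates at Piecewise Affine Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

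\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an $L$-bi-Lipschitz bijection of a square, and of its inverse, near a given map. The constant $L>1$ is fixed and known, the noise is Gaussian, and the design density is bounded above and below. Okuno and Imaizumi showed that invertibility does not improve the worst-case squared risk $n^{-1/2}$. Other shape constraints, however, give nearly parametric rates near suitable piecewise affine functions. We determine the local minimax risk, up to constant factors, on $L^2$-balls of every radius around every map of the class with finitely many affine pieces. The resulting local rate is $n^{-1/2}$, $n^{-4/7}$, $n^{-3/4}$ or $n^{-4/5}$. It depends only on how many singular values of the derivative reach the constraint, and on whether the map is the gradient of a convex function up to a symmetry of the square. Thus, for every $L>1$, invertibility improves the rate to $n^{-4/5}$ at an explicit map, and no piecewise affine map allows a faster local rate. A single estimator, which is always an $L$-bi-Lipschitz bijection, attains all four rates without logarithmic factors.
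\end{abstract}

\section{Introduction}

\subsection{Background}

Invertibility is a shape constraint that arises in calibration and in generative modelling by normalizing flows. \citet{OI} asked whether it makes nonparametric regression easier, and in particular whether it leads to the parametric rate. For bi-Lipschitz bijections of a square they proved a minimax lower bound of order $n^{-1/2}$ for the squared $L^2$-risk, which is the rate for ordinary Lipschitz functions of two variables. Their upper bounds match it up to logarithmic factors. For the squared error of the inverse, their upper bound assumes a bi-Lipschitz constant of at most $2^{1/4}$.

The question was motivated by the nearly parametric rates known under unimodality \citep{Bellec}, convexity \citep{GS} and log-concavity \citep{KGS}. Those rates are local. They hold at and near special functions, such as piecewise constant unimodal functions or piecewise affine convex functions, while the worst-case rates remain nonparametric. The same is true of monotone regression \citep{CGS}. The lower bound of \citet{OI} is built from perturbations of the identity, where no constraint is active. It therefore leaves open whether invertibility has a similar local effect.

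The closest local result we know is due to \citet[Theorem~3]{Wang}. For real-valued $L$-Lipschitz regression on $[0,1]^d$, it gives the risk of least squares at the function $Lx_1$. The order is $(\log n/n)^{3/4}$ for $d=2$, and $n^{-4/(3d-1)}$ for $d\ge4$, a formula that would read $n^{-4/5}$ at $d=2$. One mechanism that we use already appears there: an extreme slope must be reduced before the function can vary in the other directions. That result concerns one estimator at one function in a convex class. We need lower bounds for all estimators, in a nonconvex class where the inverse is also constrained and every perturbation must remain a bijection of the square.

\subsection{Problem Setting}

Let $I=[-1,1]$, fix $L>1$, and put
\[
\F:=\{f:I^2\to I^2 \mid f \text{ is bijective, and } f,f^{-1} \text{ are $L$-Lipschitz}\}.
\]
For an unknown $f_*\in\F$, we observe $n$ independent copies $(X_i,Y_i)$ of
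\[
Y=f_*(X)+\varepsilon,\qquad \varepsilon\sim N_2(0,\sigma^2I_2)\ \text{ independent of } X .
\]
Here $\sigma>0$, and the law $P_X$ of $X$ has a density on $I^2$ with values in $[\omega_-,\omega_+]\subset(0,\infty)$. The constants $L,\sigma,\omega_\pm$ are known.

\subsection{Analysis Framework with Local Inverse Risk}

We use the risks of \citet{OI}. For an estimator $\bar f$, let $\bar f^\ddagger(y)$ be the preimage of $y$ when it exists and is unique, and a fixed point outside $I^2$ otherwise. Define
\[
\risk(\bar f,f_*):=\mathbb E\|\bar f-f_*\|^2_{L^2(P_X)},\qquad
\risklinv(\bar f,f_*):=\mathbb E\|\bar f^\ddagger-f_*^{-1}\|^2_{L^2(P_X)},
\]
and let $\riskinv:=\risk+\risklinv$ be the inverse risk with quadratic penalty.

For $f_0\in\F$, let $\B(f_0,r):=\{f\in\F\mid\|f-f_0\|\le r\}$, where $\|\cdot\|$ is the Lebesgue $L^2$-norm on $I^2$. Note that $\B(f_0,6)=\F$. The \emph{local minimax risk} is
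\[
\M(f_0,r):=\inf_{\bar f}\sup_{f_*\in\B(f_0,r)}\riskinv(\bar f,f_*),
\]
with the infimum over all measurable estimators. All our bounds on $\M$ also hold with $\risk$ or $\risklinv$ in place of $\riskinv$. A neighbourhood is needed in any lower bound, since the constant estimator $f_0$ has zero risk at $f_0$.

\subsection{Approach and Results}

We call $f_0\in\F$ \emph{piecewise affine} if it is affine on each triangle of a finite triangulation of $I^2$. We call a singular value \emph{extreme} if it equals $L$ or $1/L$. Let $k(f_0)\in\{0,1,2\}$ be the minimum, over the triangles, of the number of extreme singular values of $Df_0$, counted with multiplicity. We say that $f_0$ is of \emph{gradient type} if there is a symmetry $R$ of the square such that $R^{-1}Df_0$ is symmetric positive definite on every triangle. Equivalently, $f_0=R\nabla\Phi$ for a convex function $\Phi$.

Our main result (Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}) is that every piecewise affine $f_0\in\F$ satisfies
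\begin{equation}\label{eq:main}
\M(f_0,r)\asymp\min\{r^2,\ r^{a}n^{-1/2}\}\qquad(n\ge1,\ 0<r\le6).
\end{equation}
The constants may depend on $f_0$, and the exponent $a=a(f_0)$ is given in Table~\ref{tab}. Only the centre of the ball is assumed piecewise affine.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Map $f_0$ & $a(f_0)$ & Local rate $r_n^2$\\
\hline
$k(f_0)=0$ & $0$ & $n^{-1/2}$\\
$k(f_0)=1$ & $1/4$ & $n^{-4/7}$\\
$k(f_0)=2$, not of gradient type & $2/3$ & $n^{-3/4}$\\
$k(f_0)=2$, of gradient type & $3/4$ & $n^{-4/5}$\\
\hline
\end{tabular}
\caption{The four cases. Rows one, two and four occur for every $L>1$. Row three occurs at least for $L=(1+\sqrt5)/2$.}
\label{tab}
\end{table}

The two terms in \eqref{eq:main} agree when $r^2=r_n^2:=n^{-1/(2-a)}$, and we call $r_n^2$ the \emph{local rate}. On the ball of radius $r_n$, no estimator improves on the guess $f_0$ by more than a constant factor. Conversely, one estimator that knows neither $f_0$ nor $r$ has risk $O(r_n^2)$ on this ball, for every piecewise affine $f_0$ (Theorem~\ref{thm:upper}). So the rate $n^{-1/2}$ of \citet{OI} can be improved locally, and at piecewise affine maps the improvement stops exactly at $n^{-4/5}$.

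For the lower bound, we must move $f_0$ away from the constraint while keeping it a bijection. We prove a dichotomy: either some edge of the triangulation can be opened into a thin layer on which no constraint is active, or $f_0$ is of gradient type and can be averaged with a symmetry of the square. For the upper bound, we show that each extreme singular value controls a directional derivative of $f-f_0$, and we deduce a bound on the metric entropy of $\B(f_0,r)$.

\subsection{Symbols and Notations}

We write $|\cdot|$ for the Euclidean norm, length or area, $\partial_e$ for the derivative along $e$, and $s_+=\max\{s,0\}$. The covering number of a set $\mathcal U$ by $L^2$-balls of radius $\delta$ is $N(\delta,\mathcal U)$. Positive constants $c,C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on $f_0,L,\sigma,\omega_\pm$ but on nothing else. The set $\K$ consists of the $2\times2$ matrices with positive determinant and both singular values in $[1/L,L]$.

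\subsection{Organization}

Section~\ref{sec:edges} describes the edges of piecewise affine invertible maps and gives examples. Sections~\ref{sec:lower} and~\ref{sec:upper} present the lower and upper bounds, and Section~\ref{sec:conclusion} lists remaining questions. The proofs are in the Appendix.

\section{Edge Structure of Piecewise Affine Invertible Maps}\label{sec:edges}

Fix a piecewise affine $f_0\in\F$ and a triangulation for it. The $L^2(P_X)$-norm is equivalent to $\|\cdot\|$, and reflecting the responses in a coordinate axis preserves both $\F$ and the noise. We may therefore assume throughout that $f_0$ preserves orientation, so that $Df_0\in\K$ on every triangle.

\subsection{Soft Edges}

Consider an edge and an adjacent triangle, on which $Df_0=A$. Let $(\tau,\nu)$ be the positively oriented orthonormal frame in which $\tau$ is tangent to the edge and $\nu$ points into the triangle. Let $(\tau',\nu')$ be the positively oriented orthonormal frame with $\tau'=A\tau/|A\tau|$. In these frames,
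\begin{equation}\label{eq:frame}
A=\begin{pmatrix}p&q\\0&m\end{pmatrix},\qquad p,m>0.
\end{equation}
For an interior edge, let $B$ be the derivative on the other side. For an edge in $\partial I^2$, let $B$ be the matrix \eqref{eq:frame} with $q$ replaced by $-q$. In both cases $B\in\K$ and $B\tau=A\tau$.

\begin{definition}[Soft edge]
An edge is \emph{soft} if $A\ne B$ and $1/L<p<L$.
\end{definition}

Averaging two matrices that agree along an interface is a standard device in the theory of martensitic twinning \citep{BJ}. The next result says when it moves us off the constraint, and what happens otherwise.

\begin{proposition}\label{prop:edges}
\leavevmode
\begin{enumerate}[(i)]
\item At a soft edge, $(A+B)/2$ lies in the interior of $\K$.
\item If no edge is soft, then $f_0$ is of gradient type.
\item If $f_0$ is of gradient type, then $R^{-1}f_0$ maps each side of the square increasingly onto itself. If also $k(f_0)=2$, then $q=0$ and $p,m\in\{L,1/L\}$ at every boundary edge and at every interior edge with $A\ne B$.
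\end{enumerate}
\end{proposition}

\subsection{Examples}\label{sec:examples}

Let $\phi(s):=\min\{-1+L(1+s),\,1-(1-s)/L\}$, an increasing bijection of $I$ with slopes $L$ and $1/L$. The maps
\[
(x_1,x_2),\qquad(\phi(x_1),x_2),\qquad(\phi(x_1),\phi(x_2))
\]
have $a=0$, $a=1/4$ and $a=3/4$, respectively.

For the remaining case, list the corners and the midpoints of the sides counterclockwise as $v_j$, $j\in\mathbb Z/8\mathbb Z$. Let $f_0$ be linear on each triangle $(0,v_j,v_{j+1})$, with $f_0(v_j)=v_{j+1}$ for all $j$. Up to conjugation by quarter turns, its derivatives are $\left(\begin{smallmatrix}1&-1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&-1\\0&1\end{smallmatrix}\right)$. Both have singular values $L$ and $1/L$ for $L=(1+\sqrt5)/2$. This map sends corners to midpoints, so it is not of gradient type by Proposition~\ref{prop:edges}(iii). Hence $a=2/3$.

\section{Lower Bound Analysis}\label{sec:lower}

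\subsection{Local Minimax Lower Bound}

\begin{theorem}\label{thm:lower}
Let $L>1$, let $f_0\in\F$ be piecewise affine, and let $a=a(f_0)$. There is $c>0$ such that, for all $n\ge1$ and $0<r\le6$,
\[
\M(f_0,r)\ge c\min\{r^2,\ r^an^{-1/2}\}.
\]
The same holds when $\M$ is defined by $\risk$ or by $\risklinv$.
\end{theorem}

Since $a\le3/4$, the choice $r=n^{-2/5}$ rules out the parametric rate.

\begin{corollary}
Every piecewise affine $f_0\in\F$ satisfies $\M(f_0,n^{-2/5})\gtrsim n^{-4/5}$.
\end{corollary}

\subsection{Proof Outline: Moving Off the Constraint}

We first replace $f_0$ by a map $f_1$ at distance at most $r/2$ that has room for perturbations on a rectangle $Q$. We then add pyramids to one component of $f_1$, as \citet{OI} do at the identity. Our pyramids have different slopes $b_1,b_2$ in the two directions of $Q$.

\begin{lemma}\label{lem:assouad}
Let $f_1\in\B(f_0,r/2)$, let $v$ be a unit vector, and let $b_1,b_2>0$. Let $Q\subset I^2$ be an open rectangle with sides $t_1,t_2$ along orthonormal vectors $e_1,e_2$. Suppose that $f_1+uv\in\F$ for every Lipschitz function $u$ that vanishes outside $Q$ and satisfies $|\partial_{e_i}u|\le b_i$ for $i=1,2$. Then, for each of the three risks,
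\[
\M(f_0,r)\gtrsim\min\Big\{r^2,\ |Q|\min_i(b_it_i)^2,\ |Q|(b_1b_2)^{1/2}n^{-1/2}\Big\}.
\]
\end{lemma}

The four exponents come from the following orders of magnitude.
\begin{center}
\begin{tabular}{clccc}
\hline
$a$ & Construction of $f_1$ & $|Q|$ & $b_1$ & $b_2$\\
\hline
$0$ & keep $f_0$ & $1$ & $1$ & $1$\\
$1/4$ & open a soft edge and relax a wedge next to it & $1$ & $r^{1/2}$ & $1$\\
$2/3$ & open a soft edge & $r^{2/3}$ & $1$ & $1$\\
$3/4$ & average $f_0$ with $R$ & $1$ & $r$ & $r^{1/2}$\\
\hline
\end{tabular}
\end{center}
The square roots appear because off-diagonal entries change distinct singular values only at second order. The details are in Appendix~\ref{app:lower}.

\section{Upper Bound Analysis}\label{sec:upper}

\subsection{Local Minimax Upper Bound}

The estimator $\hat f_n$ of Section~\ref{sec:estimator} takes values in $\F$ and uses only the data and $L,\sigma,\omega_\pm$.

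\begin{theorem}\label{thm:upper}
Let $L>1$, let $f_0\in\F$ be piecewise affine, and let $a=a(f_0)$. There is $C>0$ such that, for all $n\ge1$, $r>0$ and $f_*\in\B(f_0,r)$,
\[
\riskinv(\hat f_n,f_*)\le C\big(n^{-1/(2-a)}+r^an^{-1/2}\big).
\]
\end{theorem}

For $r\ge r_n$ the second term dominates. For $r\le r_n$ the constant estimator $f_0$ has inverse risk $O(r^2)$, by Lemma~\ref{lem:inverse}. Together with Theorem~\ref{thm:lower}, this gives the exact order.

\begin{corollary}\label{cor:exact}
Relation \eqref{eq:main} holds for every $L>1$, every piecewise affine $f_0\in\F$, and each of the risks $\risk$, $\risklinv$ and $\riskinv$.
\end{corollary}

\begin{remark}
The choice $f_0=\id$, $r=6$ shows that the global minimax inverse risk has order $n^{-1/2}$ for every fixed $L>1$. Thus the logarithms and the condition $L\le2^{1/4}$ in \citet{OI} can be dropped. This special case needs only the classical entropy bound for Lipschitz functions.
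\end{remark}

\begin{remark}
The gain at $(\phi(x_1),\phi(x_2))$ depends on the constraint on the inverse. In the class of all $L$-Lipschitz maps, the rectangle on which both slopes equal $1/L$ can be perturbed freely. The proof of Lemma~\ref{lem:assouad} then gives the lower bound $c\min\{r^2,n^{-1/2}\}$ for $\risk$.
\end{remark}

\subsection{Idea and Preparation for the Estimator}

As in the analysis of convex regression by \citet{GS}, the main step is to bound the entropy of a ball.

\begin{proposition}\label{prop:entropy}
Let $f_0\in\F$ be piecewise affine and let $a=a(f_0)$. For all $r,\delta>0$,
\[
\log N(\delta,\B(f_0,r))\le Cr^{2a}\delta^{-2}.
\]
\end{proposition}

To see where the gain comes from, put $w=f-f_0$ and suppose that $\partial_ef_0=Le'$ on some region, for unit vectors $e,e'$. Then $|\partial_ef|\le L$ reads
\begin{equation}\label{eq:pointwise}
|\partial_ew|^2\le-2L\,e'\cdot\partial_ew .
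\end{equation}
The right side is a derivative, so integration by parts bounds $\partial_ew$ in terms of $w$. For the singular value $1/L$, we apply the same argument to $f^{-1}\circ f_0$. These bounds deteriorate near the edges, and when $k(f_0)=2$ a layer of width $r^{2/3}$ dominates the resulting estimate. If $f_0$ is also of gradient type, the tangential stretch is extreme on the edges themselves. The layer is then constrained as well, and the exponent improves from $2/3$ to $3/4$.

\subsection{Invertible Estimator}\label{sec:estimator}

We use least squares over successively finer nets. This is a random-design version of the procedure of \citet{Neykov}, which builds on \citet{LeCam} and \citet{Birge}.

Let $\delta_j=6\cdot2^{-j}$, and let $J$ be the first index with $\delta_J\le n^{-1/2}$. Let $\mathcal N_j$ be a maximal $\kappa\delta_j$-separated subset of $(\F,\|\cdot\|)$, where $\kappa\in(0,1]$ is a small constant depending only on $\sigma$ and $\omega_\pm$. These sets are finite.
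\begin{enumerate}[(i)]
\item Start from $\hat f^{(0)}=\id$.
\item For $j=1,\dots,J$, let $\hat f^{(j)}$ minimize $\sum_{i=1}^n|Y_i-f(X_i)|^2$ over the nonempty set $\mathcal N_j\cap\B(\hat f^{(j-1)},3\delta_j)$. Break ties in a fixed order.
\item Output $\hat f_n:=\hat f^{(J)}$.
\end{enumerate}
Since $\hat f_n\in\F$, we have $\hat f_n^\ddagger=\hat f_n^{-1}$ for every sample.

\section{Conclusions and Future Research Directions}\label{sec:conclusion}

We determined the order of the local minimax risk of planar bi-Lipschitz regression at every piecewise affine map. The best local rate among these maps is $n^{-4/5}$. Several questions remain.
\begin{enumerate}[(i)]
\item Our constants depend on $f_0$, so the lower bound does not pass to limits of piecewise affine maps. We do not know whether some other map in $\F$ has a faster local rate.
\item The lower bound depends on the domain. On the torus $\mathbb R^2/\mathbb Z^2$, let $f_0\in SL_2(\mathbb Z)$ have operator norm $L>1$. Integrating \eqref{eq:pointwise} and \eqref{eq:pointwise2} over the torus shows that every $L$-bi-Lipschitz homeomorphism homotopic to $f_0$ is a translate of $f_0$. The model is then locally parametric. It would be interesting to know which domains allow this.
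\item Proposition~\ref{prop:edges} is specific to the plane, and we do not know the classification in higher dimensions.
\item Our estimator searches exponentially large nets. We do not know whether the four rates can be attained in polynomial time.
\end{enumerate}

\appendix

\section{Supporting Lemmas}

\begin{lemma}\label{lem:inverse}
For $f,g\in\F$, we have $L^{-2}\|f-g\|\le\|f^{-1}-g^{-1}\|\le L^2\|f-g\|$.
\end{lemma}

\begin{proof}
At $y=f(x)$ we have $|f^{-1}(y)-g^{-1}(y)|=|g^{-1}(g(x))-g^{-1}(f(x))|\le L|f(x)-g(x)|$. The Jacobian of $f$ is at most $L^2$ in absolute value, which gives the second inequality. The first follows by applying the second to $f^{-1}$ and $g^{-1}$.
\end{proof}

\begin{lemma}\label{lem:member}
Let $F:I^2\to\mathbb R^2$ be Lipschitz with $DF\in\K$ almost everywhere. If $F$ maps $\partial I^2$ homeomorphically onto itself, then $F\in\F$.
\end{lemma}

\begin{proof}
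We use the following case of \citet[Theorem~2]{Ball}. Suppose that $F\in W^{1,s}$ with $s>2$ agrees on $\partial I^2$ with a homeomorphism of $I^2$, that $\det DF>0$ almost everywhere, and that $\int|(DF)^{-1}|^s\det DF<\infty$. Then $F$ is a homeomorphism of $I^2$, and $F^{-1}\in W^{1,s}$ has derivative $(DF)^{-1}\circ F^{-1}$.

The hypotheses hold here, because a homeomorphism of $\partial I^2$ extends radially to $I^2$. The derivatives of $F$ and $F^{-1}$ have operator norm at most $L$, and $I^2$ is convex. Hence both maps are $L$-Lipschitz.
\end{proof}

\begin{lemma}\label{lem:second}
Let $\lambda\ne\mu$ be positive. If the numbers $h_{ij}$ are small enough, the matrix
\[
\begin{pmatrix}\lambda+h_{11}&h_{12}\\h_{21}&\mu+h_{22}\end{pmatrix}
\]
has positive determinant, and its singular values are within $C(h_{12}^2+h_{21}^2)$ of $\lambda+h_{11}$ and $\mu+h_{22}$. The threshold and $C$ depend only on $\lambda$ and $\mu$.
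\end{lemma}

\begin{proof}
Near $h=0$ the singular values are distinct and positive, so they are smooth in $h$. They equal the diagonal entries when $h_{12}=h_{21}=0$. Conjugation by $\operatorname{diag}(1,-1)$ shows that they are even in $(h_{12},h_{21})$. Taylor's formula gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:edges}]
If $p\in\{L,1/L\}$, then $\tau$ maximizes or minimizes $|Ax|$ on the unit circle. It is then an eigenvector of $A^\top A$, so $q=0$. The same applies to $B$.

(i) Fix $p\in(1/L,L)$ and let $G$ have the form \eqref{eq:frame}. Taking Schur complements in $L^{-2}I_2\preceq G^\top G\preceq L^2I_2$, we find that $G\in\K$ if and only if
\[
\Big(\frac1{L^2}+\frac{q^2}{L^2p^2-1}\Big)^{1/2}\le m\le\Big(L^2-\frac{L^2q^2}{L^2-p^2}\Big)^{1/2}.
\]
If both inequalities are strict, $G$ is in the interior of $\K$. The left side is strictly convex in $q$ and the right side is strictly concave. So the midpoint of two distinct solutions $(q,m)$ satisfies both inequalities strictly.

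(ii) At each interior edge, either $A=B$, or both matrices are diagonal with positive entries in the frames of \eqref{eq:frame}. In either case they have the same rotation factor in the polar decomposition. This factor is therefore one rotation $R$ on all triangles. At a boundary edge that is not soft we have $q=0$, so $R\tau=\tau'$. Since $f_0$ maps $\partial I^2$ onto itself, both $\tau$ and $\tau'$ are parallel to coordinate axes. Hence $R$ is a symmetry of the square.

(iii) We may take $R=\id$. At a boundary edge, $\nu$ and $\nu'$ are the inner normals of the sides that contain the edge and its image. From $A^\top\nu'=m\nu$ we get $m\,\nu\cdot\nu'=\nu'\cdot A\nu'>0$, so $\nu'=\nu$ and $\tau'=\tau$. Thus each side is mapped increasingly into itself. The corners are then fixed, so each side is mapped onto itself. Symmetry of $A$ gives $q=0$ at boundary edges.

Now let $k(f_0)=2$, and consider an interior edge with $1/L<p<L$. Neither $A$ nor $B$ can equal $L^{\pm1}I_2$, so both have eigenvalues $L$ and $1/L$. The matrix $A-B$ is then symmetric, has trace zero and annihilates $\tau$, so it vanishes. Hence $A\ne B$ forces $p\in\{L,1/L\}$, and so $q=0$. Finally, whenever $q=0$, the entries $p$ and $m$ are the singular values, which are extreme.
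\end{proof}

\section{Proofs for Lower Bound Analysis}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:assouad}}

Put
\[
\eta=c_0\min\{r|Q|^{-1/2},\ b_1t_1,\ b_2t_2,\ (b_1b_2/n)^{1/4}\},\qquad 0<c_0\le1/2 .
\]
The rectangle $Q$ contains $K\ge|Q|b_1b_2/(16\eta^2)$ disjoint open cells with sides $2\eta/b_1$ and $2\eta/b_2$. In coordinates $(z_1,z_2)$ centred at the $j$th cell, let $u_j=(\eta-\max_ib_i|z_i|)_+$. Then $\|u_j\|^2=2\eta^4/(3b_1b_2)$. The maps
\[
f_\theta=f_1+v\sum_{j=1}^K\theta_ju_j,\qquad\theta\in\{0,1\}^K,
\]
belong to $\B(f_0,r)$, since $\eta|Q|^{1/2}\le r/2$.

If $\theta$ and $\theta'$ differ in one coordinate, the Kullback--Leibler divergence between the two laws of the sample is at most $n\omega_+\|u_1\|^2/(2\sigma^2)$. This is at most $1$ for small $c_0$. By Assouad's lemma \citep[Theorem~2.12]{Tsybakov}, every estimator of $\theta$ then has expected Hamming error at least $K/12$ at some $\theta$.

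Given $\bar f$, let $\hat\theta$ index the nearest of the maps $f_\theta$. Then $\|\bar f-f_\theta\|\ge\frac12\|f_{\hat\theta}-f_\theta\|$. For $\risklinv$, let $\hat\theta$ index the map $f_\theta^{-1}$ nearest to $\bar f^\ddagger$. Lemma~\ref{lem:inverse} gives $\|\bar f^\ddagger-f_\theta^{-1}\|\ge\frac12L^{-2}\|f_{\hat\theta}-f_\theta\|$. In both cases the maximal risk is at least a constant times $K\|u_1\|^2\gtrsim|Q|\eta^2$. \qed

\subsection{Opening a Soft Edge}\label{app:open}

Let $x_0$ be a point in the relative interior of a soft edge. Use coordinates $(x_1,x_2)$ along $(\tau,\nu)$ with origin $x_0$. Put $M=(A+B)/2$ and $\xi=(A-B)\nu/2$. Choose $\rho>0$ so small that $\{|x_1|,|x_2|\le3\rho\}\cap I^2$ meets no other edge. On this set,
\[
f_0(x)=f_0(x_0)+Mx+|x_2|\,\xi .
\]
With $\zeta(s)=\min\{1,(2-|s|/\rho)_+\}$, define
\[
F_t:=f_0+(t\zeta(x_1)-|x_2|)_+\,\xi,\qquad Q_t:=\{|x_1|<\rho,\ 0<x_2<t\}.
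\]

\begin{lemma}\label{lem:open}
For all small $t>0$, we have $F_t\in\F$ and $\|F_t-f_0\|\lesssim t^{3/2}$. Moreover, $DF_t=M$ on $Q_t$, and $F_t=f_0$ where $|x_2|\ge t$.
\end{lemma}

\begin{proof}
Only the membership in $\F$ needs an argument. Where $F_t\ne f_0$, we have $DF_t=M+t\zeta'(x_1)\,\xi\tau^\top$. This lies in $\K$ for small $t$, by Proposition~\ref{prop:edges}(i). For an interior edge the boundary values are unchanged. For a boundary edge $\xi=q\tau'$, and along the edge
\[
F_t=f_0(x_0)+(px_1+qt\zeta(x_1))\tau' .
\]
For small $t$ this is an increasing parametrization of the same segment as before. Lemma~\ref{lem:member} applies in both cases.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Since $\M(f_0,r)$ is nondecreasing in $r$, we may assume that $r$ is below a small constant. In each case we apply Lemma~\ref{lem:assouad}. The perturbation $uv$ vanishes on $\partial I^2$, so by Lemma~\ref{lem:member} it suffices to check that $D(f_1+uv)\in\K$ almost everywhere.

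\paragraph{Case 1: $k(f_0)=0$.}
Take $f_1=f_0$, any $v$, and a fixed square $Q$ inside a triangle on which $Df_0$ is interior to $\K$. Small constants $b_1=b_2$ are admissible, and we obtain the bound $c\min\{r^2,n^{-1/2}\}$.

\paragraph{Case 2: $k(f_0)=1$.}
Some triangle has a derivative $A$ with
\[
Ae_1=\lambda e_1',\qquad Ae_2=\mu e_2',\qquad\lambda\in\{L,1/L\},\quad1/L<\mu<L,
\]
for positively oriented orthonormal frames $(e_1,e_2)$ and $(e_1',e_2')$.

\emph{Step 1: find a soft edge.} Take a line parallel to $e_1$ that crosses this triangle and contains no vertex of the triangulation. Follow it in both directions for as long as it passes through triangles with derivative $A$. This gives a segment $S$ that ends on two edges, neither of which is parallel to $e_1$. At both edges $1/L<p<L$. If one of them is interior, it is soft, because the derivative changes across it.

Suppose that neither is soft. Then both are boundary edges with $q=0$, so $\tau=\pm e_2$ and $\tau'=\pm e_2'$. Both $S$ and $f_0(S)$ are therefore chords of the square perpendicular to a side, and both have length $2$. This contradicts $|f_0(S)|=\lambda|S|$. Hence $S$ has an endpoint $x_0$ on a soft edge. We use the notation of Appendix~\ref{app:open} at $x_0$, with $Df_0=A$ on the side $x_2>0$. After changing the signs of both frames if necessary, $e_1\cdot\nu>0$.

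\emph{Step 2: relax a wedge.} Let $(z_1,z_2)$ be coordinates along $(e_1,e_2)$ with origin $x_0$, and put
\[
\vartheta=(\rho'-z_1-\Lambda|z_2|)_+,\qquad\Delta=\{\vartheta>0,\ x_2>0\}.
\]
The condition $x_2>0$ implies $z_1>-C|z_2|$. We can therefore fix $\Lambda$ large and $\rho'>0$ small so that $\Delta$ is a nonempty open subset of $\{|x_1|<\rho,\ 0<x_2<\rho\}$. For a small constant $c_1>0$, define
\[
f_1=F_t+s\,\vartheta\,\min\{1,(x_2)_+/t\}\,e_1',\qquad s=c_1t\operatorname{sign}(\lambda-1).
\]
This map equals $F_t$ outside $\Delta$, and in particular on $\partial I^2$. On $\Delta\cap\{x_2<t\}\subset Q_t$ we have $|Df_1-M|\le Cc_1$, so $Df_1\in\K$ once $c_1$ is fixed small enough. On $\Delta\cap\{x_2>t\}$, in the frames $(e_i)$ and $(e_i')$,
\[
Df_1=\begin{pmatrix}\lambda-s&\pm\Lambda s\\0&\mu\end{pmatrix}.
\]
The first entry lies inside $[1/L,L]$ by a margin $c_1t$. By Lemma~\ref{lem:second}, this matrix is in $\K$ for small $t$. So $f_1\in\F$ by Lemma~\ref{lem:member}. Since $\|f_1-f_0\|\lesssim t$, the choice $t=cr$ gives $f_1\in\B(f_0,r/2)$.

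\emph{Step 3: perturb.} Fix a square $Q$ aligned with $(e_1,e_2)$ whose closure lies in $\Delta$. For small $t$ it lies in $\{x_2>t\}$. Take $v=e_2'$, $b_1=c_2\sqrt t$ and $b_2=c_2$. The perturbation adds $(\partial_{e_1}u,\partial_{e_2}u)$ to the second row of $Df_1$. By Lemma~\ref{lem:second}, the singular values are within $C(t^2+c_2^2t)$ of $\lambda-s$ and $\mu+\partial_{e_2}u$. They lie in $[1/L,L]$ when $c_2$ and $t$ are small. Lemma~\ref{lem:assouad} gives the bound $c\min\{r^2,r^{1/4}n^{-1/2}\}$.

\paragraph{Case 3: $k(f_0)=2$, not of gradient type.}
By Proposition~\ref{prop:edges}(ii) there is a soft edge. Take $t=cr^{2/3}$, $f_1=F_t$, $Q=Q_t$ and any $v$. Lemma~\ref{lem:open} gives $f_1\in\B(f_0,r/2)$. Since $M$ is interior to $\K$, small constants $b_1=b_2$ are admissible. The resulting bound is
\[
c\min\{r^2,\ t^3,\ tn^{-1/2}\}\asymp\min\{r^2,\ r^{2/3}n^{-1/2}\}.
\]

\paragraph{Case 4: $k(f_0)=2$, of gradient type.}
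Put $s=r/12$ and $f_1=(1-s)f_0+sR$. The matrix $R^{-1}Df_1$ is symmetric, with eigenvalues in $[1/L,L]$. By Proposition~\ref{prop:edges}(iii), $R^{-1}f_1$ maps each side increasingly onto itself. Hence $f_1\in\B(f_0,r/2)$.

Some triangle has both singular values $L$ and $1/L$. Otherwise every derivative would be $LR$ or $R/L$. These two matrices agree on no nonzero vector, so $Df_0$ would be constant, which contradicts $f_0(I^2)=I^2$. On such a triangle, in its singular frames $(e_i)$ and $(e_i')$,
\[
Df_1=\operatorname{diag}\big(L-s(L-1),\ L^{-1}+s(1-L^{-1})\big).
\]
Take a fixed square $Q$ in this triangle, aligned with $(e_1,e_2)$. Let $v=e_1'$, $b_1=c_2s$ and $b_2=c_2\sqrt s$. By Lemma~\ref{lem:second}, the perturbation moves each singular value by at most $Cc_2s$, which is admissible for small $c_2$. Lemma~\ref{lem:assouad} gives the bound $c\min\{r^2,r^{3/4}n^{-1/2}\}$. \qed

\section{Proofs for Upper Bound Analysis}

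\subsection{Preliminaries}

We use two classical entropy bounds, valid for all $\delta>0$ \citep[Theorems~2.7.1 and~2.7.5]{VW}. First, a class of uniformly bounded and uniformly Lipschitz functions on $I^2$ has entropy $O(\delta^{-2})$, so that
\begin{equation}\label{eq:global}
\log N(\delta,\F)\lesssim\delta^{-2}.
\end{equation}
Second, the monotone functions from $[0,1]$ to $[0,V]$ have $L^2$-entropy $O(V/\delta)$. By taking differences, so do the functions on $[0,1]$ whose extension by zero has total variation at most $V$.

\begin{lemma}\label{lem:aniso}
Let $U$ be the formal disjoint union of finitely many rectangles, each with sides $\ell_1,\ell_2$ along its own first and second axes. Let $\mathcal U$ be the set of real functions on $U$ that are Lipschitz on each rectangle and satisfy
\[
\int_U\Big(|\partial_1u|+\frac{|u|}{\ell_1}\Big)\le\alpha,\qquad
\int_U\Big(|\partial_2u|^2+\frac{u^2}{\ell_2^2}\Big)\le\beta .
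\]
Then, with an absolute constant $C$ and for all $\delta>0$,
\[
\log N(\delta,\mathcal U)\le C\gamma^2\delta^{-2},\qquad\text{where }\gamma:=(|U|\alpha^2\beta)^{1/4}.
\]
\end{lemma}

\begin{proof}
Put $h_0=\delta/(2\sqrt\beta)$. If $h_0\ge\ell_2$, every $u\in\mathcal U$ has norm at most $\delta/2$, and one ball suffices. Otherwise, cut all rectangles into strips parallel to their first axes, of a common width $h\in[h_0/2,h_0]$. Let $\bar u$ be obtained by averaging $u$ across each strip. The one-dimensional Poincar\'e inequality gives $\|u-\bar u\|_{L^2(U)}\le h\sqrt\beta\le\delta/2$.

On a strip $S$, the function $\bar u$ depends on one variable. Its variation is at most $h^{-1}\int_S|\partial_1u|$, and its absolute value is at most $h^{-1}\int_S(|\partial_1u|+|u|/\ell_1)$. Lay the strips end to end and rescale their total length to one. Then $\bar u$ becomes a function on $[0,1]$ whose extension by zero has variation at most $3\alpha/h$, and $L^2$-distances are divided by $|U|^{1/2}$. The functions $\bar u$ therefore have entropy $O(\alpha|U|^{1/2}/(h\delta))$ at radius $\delta/2$, which is the claimed bound.
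\end{proof}

We call $\gamma$ the \emph{cost}. The next lemma supplies the bounds $\alpha$ and $\beta$. Its case $\lambda=L$ is an energy estimate of the kind used in scalar Lipschitz regression; see \citet{Wang} and the references there. For a rectangle $Q$, write $Q^j$ for the intersection of $I^2$ with the concentric $j$-fold dilate of $Q$.

\begin{lemma}\label{lem:energy}
Let $Q$ have side $\ell$ along a unit vector $e$, and side $T\le\ell$ in the perpendicular direction. Suppose that $Q^4$ is either the whole dilate, or the half of it on one side of its axis parallel to $e$. Suppose also that $\partial_ef_0=\lambda e'$ on $Q^4$, for a fixed unit vector $e'$ and $\lambda\in\{L,1/L\}$. Then, for every $f\in\F$, the difference $w=f-f_0$ satisfies
\[
\int_{Q^1}\big(|\partial_ew|^2+|e'\cdot\partial_ew|\big)\le C\int_{Q^4}\Big(\frac{|w|}{\ell}+\min\Big\{1,\frac{|w|^2}{T^2}\Big\}\Big),
\]
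where $C$ depends only on $L$.
\end{lemma}

\begin{proof}
For $j\le3$, let $\chi_j$ be a $[0,1]$-valued function of the $e$-coordinate that equals $1$ on $Q^j$, vanishes at the two ends of $Q^{j+1}$, and has slope at most $2/\ell$. For a Lipschitz function $u$, integration by parts along $e$ gives
\begin{equation}\label{eq:parts}
\Big|\int_{Q^{j+1}}\chi_j\,\partial_eu\Big|\le\frac2\ell\int_{Q^{j+1}}|u| .
\end{equation}
If $\lambda=L$, then \eqref{eq:pointwise} gives $|\partial_ew|^2+|e'\cdot\partial_ew|\le-(2L+1)\,e'\cdot\partial_ew$, and \eqref{eq:parts} finishes the proof.

Let $\lambda=1/L$. Put $\psi=f^{-1}\circ f_0$ and $z=\psi-\id$, so that $|z|\le L|w|$. On $Q^4$ we have $|\partial_e\psi|\le1$, that is,
\begin{equation}\label{eq:pointwise2}
|\partial_ez|^2\le-2\,e\cdot\partial_ez .
\end{equation}
By \eqref{eq:parts}, $\int_{Q^3}|\partial_ez|^2\le C\int_{Q^4}|w|/\ell$. Bi-Lipschitz maps preserve null sets, so the chain rule applies almost everywhere to $f\circ\psi=f_0$. It gives $Df(\psi(x))(e+\partial_ez(x))=\lambda e'$, and hence
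\[
|(\partial_ef)(\psi(x))-\lambda e'|\le L|\partial_ez(x)|\qquad\text{for almost every }x\in Q^4 .
\]
The Jacobian of $\psi$ is at most $L^4$ in absolute value. A change of variables therefore yields
\[
\int_{Q^2\cap\psi(Q^3)}|\partial_ew|^2\le C\int_{Q^4}\frac{|w|}\ell .
\]
If $y\in Q^2\setminus\psi(Q^3)$, then $T/2\le|\psi^{-1}(y)-y|=|f_0^{-1}(f(y))-y|\le L|w(y)|$. At such points $|\partial_ew|^2\le4L^2\le C\min\{1,|w|^2/T^2\}$. This proves the required bound for $\int_{Q^2}|\partial_ew|^2$.

Finally, $|\partial_ef|\ge1/L$ gives $e'\cdot\partial_ew\ge-\frac L2|\partial_ew|^2$, and so
\[
|e'\cdot\partial_ew|\le e'\cdot\partial_ew+L|\partial_ew|^2 .
\]
Multiply by $\chi_1$, integrate over $Q^2$, and use \eqref{eq:parts} once more.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:entropy}}

By \eqref{eq:global}, we may assume that $k(f_0)\ge1$ and that $r$ is below a small constant. Write $w=f-f_0$ for $f\in\B(f_0,r)$. Then $\|w\|\le r$, and $w$ is $2L$-Lipschitz.

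\paragraph{Step 1: reduction to a sum of costs.}
We cover $I^2$ by finitely many families of rectangles, chosen independently of $f$. On each rectangle we split $w$ into two orthogonal components. We apply Lemma~\ref{lem:aniso} to each family and each component, and obtain costs $\gamma_i$ with sum $\Gamma$.

Use the radius $\delta(\gamma_i/\Gamma)^{1/2}$ in the $i$th application. The entropies add up to at most $C\Gamma^2\delta^{-2}$. Two maps that fall into the same ball in every application are at distance at most $2\delta$. It therefore suffices to achieve $\Gamma\lesssim r^a$.

Let $\Sigma$ be the union of $\partial I^2$ and the edges across which $Df_0$ jumps. Let $t_0$ be the power of two in $[r^{2/3},2r^{2/3})$. Divide $I^2$ into the layers
\[
U_{t_0}=\{\dist(\cdot,\Sigma)\le t_0\},\qquad U_t=\{t/2<\dist(\cdot,\Sigma)\le t\}\quad(t=2t_0,4t_0,\dots,1).
\]
In every layer, $r\le t^{3/2}$.

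\paragraph{Step 2: covering by squares.}
Let $W\subset U_t$ be a set whose $2t$-neighbourhood has area $O(t\ell)$, where $t\le\ell\le1$. For $W=U_t$ this holds with $\ell=1$.

Suppose first that $t>t_0$. Centre a square of side $t/20$ at each point of a maximal $t/40$-separated subset of $W$. These squares cover $W$. Their fourfold dilates have bounded overlap and miss $\Sigma$, so $f_0$ is affine on each dilate. Align each square with singular frames $Df_0\,e_i=\lambda_ie_i'$, numbered so that $\lambda_2$ is extreme. Lemma~\ref{lem:energy}, the inequality $\min\{1,s^2\}\le s$ for $s\ge0$, and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:squares}
\sum_Q\int_Q\Big(|\partial_{e_i}w|^2+|e_i'\cdot\partial_{e_i}w|+\frac{|w|}t\Big)\lesssim r\Big(\frac\ell t\Big)^{1/2},\qquad
\sum_Q\int_Q\frac{|w|^2}{t^2}\lesssim rt^{-1/2}.
\end{equation}
This holds for $i=2$, and also for $i=1$ if $k(f_0)=2$.

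If $t=t_0$, tile $I^2$ by squares of side $t$, keep those that meet $W$, and use the coordinate frames. Then \eqref{eq:squares} holds for both $i$, because $Dw$ is bounded and the total area is $O(t\ell)=O(r(\ell/t)^{1/2})$.

\paragraph{Step 3: the exponent $1/4$.}
Let $k(f_0)=1$ and $W=U_t$. For both components of $w$, take $e_1$ as the first axis. By \eqref{eq:squares} and the boundedness of $Dw$, Lemma~\ref{lem:aniso} applies with
\[
|U|\lesssim t,\qquad\alpha\lesssim t+rt^{-1/2}\lesssim t,\qquad\beta\lesssim rt^{-1/2}.
\]
Thus $\gamma^4\lesssim rt^{5/2}$. Summing over the dyadic values of $t$ gives $\Gamma\lesssim r^{1/4}$.

\paragraph{Step 4: the exponent $2/3$.}
Let $k(f_0)=2$. For the component $e_i'\cdot w$, take $e_i$ as the first axis. For any $W$ as in Step~2, we have $|U|\lesssim t\ell$, $\alpha\lesssim r(\ell/t)^{1/2}$ and $\beta\lesssim rt^{-1/2}$. Hence
\begin{equation}\label{eq:cost}
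\gamma^4\lesssim r^3\ell^2t^{-1/2}.
\end{equation}
With $W=U_t$ and $\ell=1$, summation gives $\Gamma\lesssim r^{3/4}t_0^{-1/8}\le r^{2/3}$.

\paragraph{Step 5: the exponent $3/4$.}
Let $k(f_0)=2$ and let $f_0$ be of gradient type. Let $t_1$ be a small constant. By \eqref{eq:cost}, the layers with $t>t_1$ have total cost $O(r^{3/4})$. For $t\le t_1$ we use a different covering. Put
\[
\ell=t^{3/10},\qquad T=t^{7/10}.
\]
On each edge in $\Sigma$, cover the part at distance at least $4\ell$ from the endpoints by consecutive segments of length $\ell$. Centre an $\ell\times T$ rectangle $Q$ on each segment. Since $T/\ell\to0$ as $t\to0$, we can choose $t_1$ so that each $Q^4$ lies in the triangles adjacent to its edge, and so that $t\le T/2$.

By Proposition~\ref{prop:edges}(iii), $\partial_\tau f_0=p\tau'$ with $p$ extreme throughout $Q^4$. The sets $Q^4$ have bounded overlap and total area $O(T)$. Lemma~\ref{lem:energy} and $r\le t^{3/2}$ give
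\begin{equation}\label{eq:tangent}
\sum_Q\int_{Q^1}\big(|\partial_\tau w|^2+|\tau'\cdot\partial_\tau w|\big)\lesssim\frac{rT^{1/2}}\ell+\frac{r^2}{T^2}\lesssim rt^{1/20}.
\end{equation}

Over each segment, and on each side of it within $I^2$, take the thin rectangle of points at height between $t/2$ and $t$. If $t=t_0$, take heights between $0$ and $t$ instead. Each thin rectangle lies in the corresponding $Q^1$. Let $U$ be their formal disjoint union, so that $|U|\lesssim t$.

By Proposition~\ref{prop:edges}(iii), $\partial_\nu f_0=m\nu'$ with $m$ extreme on each adjacent triangle. For $t>t_0$, cover the thin rectangles by squares as in Step~2, aligned with $(\tau,\nu)$. Their fourfold dilates stay in the same triangle, and the argument for \eqref{eq:squares} gives
\begin{equation}\label{eq:normal}
\int_U\Big(|\partial_\nu w|^2+|\nu'\cdot\partial_\nu w|+\frac{|w|}t+\frac{|w|^2}{t^2}\Big)\lesssim rt^{-1/2}.
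\end{equation}
For $t=t_0$ the same bound follows from the boundedness of $Dw$, as before.

We now apply Lemma~\ref{lem:aniso} on $U$, using \eqref{eq:tangent} and \eqref{eq:normal}.
\begin{itemize}
\item For $\nu'\cdot w$, take $\nu$ as the first axis. Then $\alpha\lesssim rt^{-1/2}$ and $\beta\lesssim rt^{1/20}+r^2/\ell^2\lesssim rt^{1/20}$, so $\gamma^4\lesssim r^3t^{1/20}$.
\item For $\tau'\cdot w$, take $\tau$ as the first axis. Then $\alpha\lesssim rt^{1/20}+rt^{1/2}/\ell\lesssim r$ and $\beta\lesssim rt^{-1/2}$, so $\gamma^4\lesssim r^3t^{1/2}$.
\end{itemize}
The part $W$ of $U_t$ that the thin rectangles miss lies within distance $5\ell$ of the vertices. Its $2t$-neighbourhood has area $O(t\ell)$, so \eqref{eq:cost} gives $\gamma^4\lesssim r^3t^{1/10}$ there.

All three bounds contain a positive power of $t$. Summing over the dyadic values of $t$ gives $\Gamma\lesssim r^{3/4}$. \qed

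\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Step 1: comparison of two candidates.}
Let $f,g\in\F$, and put $u=(f-f_*)(X)$ and $v=(g-f_*)(X)$. Then
\[
Z:=|Y-g(X)|^2-|Y-f(X)|^2=2\varepsilon\cdot(u-v)+|v|^2-|u|^2 .
\]
Take $s=1/(8\sigma^2)$. Since $|u|^2,|v|^2\le8$,
\[
\mathbb E[e^{sZ}\mid X]\le\exp\Big(\frac s2(3|v|^2-|u|^2)\Big)\le1-c_1|u|^2+C_1|v|^2,
\]
where $c_1,C_1$ depend only on $\sigma$. Fix $\kappa\le1$ with $C_1\omega_+\kappa^2\le c_2:=c_1\omega_-/2$. Suppose that $\|f-f_*\|>\delta$ and $\|g-f_*\|\le\kappa\delta$. By Markov's inequality,
\begin{equation}\label{eq:test}
\mathbb P\Big(\sum_i|Y_i-f(X_i)|^2\le\sum_i|Y_i-g(X_i)|^2\Big)\le e^{-c_2n\delta^2}.
\end{equation}

\paragraph{Step 2: the first failure.}
Let $E_j$ be the event that $j$ is the first index with $\|\hat f^{(j)}-f_*\|>\delta_j$. Such an index is at least $1$. Fix $g\in\mathcal N_j$ with $\|g-f_*\|\le\kappa\delta_j$. On $E_j$ we have $\|\hat f^{(j-1)}-f_*\|\le2\delta_j$, so $g$ is a candidate at stage $j$. Hence some $f\in\mathcal N_j$ with $\delta_j<\|f-f_*\|\le5\delta_j$ fits the data at least as well as $g$.

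All such $f$ lie in $\B(f_0,r+5\delta_j)$, and they are $\kappa\delta_j$-separated. Proposition~\ref{prop:entropy} and \eqref{eq:test} give
\[
\mathbb P(E_j)\le\exp\big(C(r+\delta_j)^{2a}\delta_j^{-2}-c_2n\delta_j^2\big).
\]
Put $\bar\delta^2=C_2(n^{-1/(2-a)}+r^an^{-1/2})$. If $C_2$ is large and $\delta_j\ge\bar\delta$, the right side is at most $e^{-c_2n\delta_j^2/2}$.

\paragraph{Step 3: the risk.}
On $E_j$,
\[
\|\hat f_n-f_*\|\le2\delta_j+\sum_{i\ge j}3\delta_i\le8\delta_j .
\]
If no $E_j$ occurs, the error is at most $\delta_J\le n^{-1/2}$. Therefore
\[
\mathbb E\|\hat f_n-f_*\|^2\le\frac1n+64\bar\delta^2+64\sum_{j\ge1}\delta_j^2e^{-c_2n\delta_j^2/2}\lesssim\bar\delta^2+\frac1n\lesssim\bar\delta^2 .
\]
Since $\hat f_n\in\F$, Lemma~\ref{lem:inverse} gives the same bound for the inverse. \qed

\end{document}
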